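\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hZ}{\widehat Z}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hR}{\widehat R}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{Lower Bounds for Multilevel Ratio Estimators of Posterior Expectations in Elliptic Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
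\maketitle

\begin{abstract}
A posterior expectation can be estimated by dividing two estimates of prior expectations. Scheichl, Stuart and Teckentrup bounded the mean square error of the multilevel Monte Carlo version of this ratio for an elliptic problem with a uniform prior, and left open whether it has moments for log-normal priors. We show that in general it does not, and that reweighting the levels cannot help. Consider a log-normal prior with full support, a smooth positive source, observations of interior local averages, a non-degenerate polynomial quantity of interest and a sufficiently fine coarsest mesh. Combine finite element solves at three or more independent prior samples, with the same deterministic weights in numerator and denominator. We prove that the ratio is integrable if and only if no weight is negative. For smooth priors and suitable quantities of interest, the optimal cost of all these estimators is therefore of the same order as that of single-level Monte Carlo. We also show that the multilevel estimator in the numerical example of the above authors has infinite mean square error for all data, and we give a uniform prior for which integrability requires a coarsest mesh width exponentially small in the inverse noise variance.
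\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, the posterior expectation of a quantity of interest is a quotient $Q/Z$. Here $Z$ is the prior mean of the likelihood, and $Q$ is the prior mean of the likelihood times the quantity of interest. Any method for prior expectations thus gives a {\em ratio estimator} $\hQ/\hZ$. When the likelihood involves a partial differential equation, a natural choice is multilevel Monte Carlo (MLMC) \cite{heinrich01,giles08,cgst11}, which does most of its sampling on coarse meshes.

Scheichl, Stuart and Teckentrup \cite{sst17} analysed ratio estimators for the inference of a diffusion coefficient. Their conclusion is that a given mean square error costs no more, in order of magnitude, for the ratio than for its two parts. For MLMC, their proof covers uniform priors and needs a sufficiently small coarsest mesh width $h_0$. The reason is that the multilevel estimate of $Z$ contains differences of likelihoods and need not be positive. For log-normal coefficients, they leave the existence of moments open and suggest an approach through a central limit theorem \cite[Section 5.2]{sst17}. Their experiments use a log-normal coefficient and show the multilevel rate.

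The moment bounds that we know of elsewhere rely on positive weights or change the estimator. Ratios with positive weights are treated in \cite{dl09,apss17} for Monte Carlo (MC) sampling, and in \cite{dh25} for randomised quasi-Monte Carlo with unbounded integrands. The multilevel quasi-Monte Carlo analysis in \cite{dggs17} concerns bounded parameters. In sequential Monte Carlo, \cite{djlz16} studies both positive and telescoping estimators of normalising constants for likelihoods bounded away from zero, and \cite{lwyj22} cuts off the denominator from below. Two negative results are related to ours. Hoang, Quek and Schwab \cite{hqs20} showed that a multilevel Markov chain method designed for uniform priors must be modified for Gaussian priors, and Jacob and Thiery \cite{jt15} found obstructions to making unbiased estimators non-negative. Neither result decides the question in \cite{sst17}.

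We answer this question in the negative, and for a much wider class than MLMC. A {\em linear ratio estimator} solves the equation for $n\ge3$ independent prior samples on meshes from a nested hierarchy, and combines the results with deterministic weights that sum to one and are the same in $\hQ$ and $\hZ$. Our main result (Theorem \ref{thm:main}) is that a single negative weight forces
\begin{equation}\label{eq:tail}
\liminf_{t\to\infty}\; t\,\PP\big(|\hQ/\hZ|>t\big)>0,\qquad\text{and hence}\qquad \EE|\hQ/\hZ|=\infty .
\end{equation}
We prove this in dimensions $d\le3$ for log-normal priors with full support, smooth positive sources, interior local averages as observations, and polynomial quantities of interest that are non-constant on each level. It holds for all data and all noise levels once $h_0$ is small enough. We also prove it for an example with only two Gaussian parameters. The consequence is a barrier on the complexity (Corollary \ref{cor:cost}). Suppose in addition that the prior is smooth and that a solve costs $h^{-\gamma}$. Then there is a polynomial quantity of interest for which the cheapest linear ratio estimator with mean square error $\varepsilon^2$ has cost of exact order $\varepsilon^{-2-\gamma/2}$, the single-level rate. In contrast, $Q$ and $Z$ can each be estimated at cost $O(\varepsilon^{-2})$ if $\gamma<4$.

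For MLMC itself, with at least three samples on the coarsest level, we obtain three further results. Uniform ellipticity does not restore integrability for fully supported Gaussian priors, if the data are positive and the noise is small (Proposition \ref{prop:ue}). The smallness condition on $h_0$ for uniform priors cannot be dropped: in an example with noise variance $\sigma^2$, the threshold is $h_0^2\asymp\sigma\exp(-1/(8\sigma^2))$ (Proposition \ref{prop:unif}). Finally, \eqref{eq:tail} holds in the numerical example of \cite{sst17}, for every data vector (Theorem \ref{thm:flow}). All these statements concern moments. Error bounds in probability are not affected, and a cut-off in the denominator recovers the multilevel cost.

It is classical that a denominator with a positive continuous density at zero has no reciprocal moment \cite{pc85}; see \cite{dm07} for an application to a ratio estimator in econometrics. The work here is to show that the denominator does reach zero, however accurate the finite element solutions are on average, and that the numerator does not vanish with it. Section \ref{sec:setup} fixes the setting. Section \ref{sec:zeros} rules out the cancellation, and Section \ref{sec:sep} constructs coefficients for which the likelihood on any prescribed level dominates those on all other levels. Section \ref{sec:mse} derives the results on error and cost, Section \ref{sec:flow} treats the example of \cite{sst17}, and Section \ref{sec:conc} concludes.

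\section{Bayesian Inverse Problems and Ratio Estimators}\label{sec:setup}

\subsection{Model Elliptic Problem}

Let $D\subset\R^d$, $d\in\{1,2,3\}$, be a bounded convex polytope, let $f\in L^2(D)$, and let $(\cdot,\cdot)$ be the $L^2$ inner product. Given a coefficient $k$, the pressure $p\in H^1_0(D)$ solves
\begin{equation}\label{eq:weak}
b_k(p,v):=(k\nabla p,\nabla v)=(f,v),\qquad\text{for all } v\in H^1_0(D).
\end{equation}
The coefficient is determined by a field $u=m_0+\sum_{j=1}^J\xi_j\beta_j$, with $m_0,\beta_j\in C(\overline D)$ and independent $\xi_j$. Let $X_0$ be the closed linear span of the $\beta_j$ in $C(\overline D)$. As in \cite{sst17}, there are two types of prior.
\begin{itemize}
\item {\em Uniform priors.} Here $J<\infty$, the $\beta_j$ are linearly independent, $\xi_j$ is uniform on $(-1,1)$, and $k=u$. We let $U$ be the set of all possible fields $u$, and assume that they have a common positive lower bound.
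\item {\em Gaussian priors.} Here $J\le\infty$, $\xi_j\sim N(0,1)$, the series converges almost surely in $C(\overline D)$, and $k=k^*+\exp(u)$ with $0\le k^*\in C(\overline D)$. We let $U=m_0+X_0$. If $k^*=0$, we call the prior {\em log-normal}.
\end{itemize}
In both cases $U$ is a convex, relatively open subset of $m_0+X_0$, its non-empty open subsets have positive probability, and $1/\min k$ has moments of all orders. In the Gaussian case these are the standard description of the support and Fernique's theorem \cite{bogachev}.

We say that a Gaussian prior has {\em full support} if $X_0=C(\overline D)$. This is so for the untruncated exponential and Mat\'ern fields. Indeed, a measure on $\overline D$ that annihilates $X_0$ has variance zero as a functional of $u$. Since the spectral density is positive, its Fourier transform then vanishes.

Let $\cH:H^1_0(D)\to\R^m$ be the observation operator, $y\in\R^m$ the data, $\sigma^2>0$ the noise variance and $\phi:H^1_0(D)\to\R$ the quantity of interest. Put
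\[
\Phi(v)=\frac{|y-\cH(v)|^2}{2\sigma^2},\qquad \theta=e^{-\Phi},\qquad \psi=\phi\,\theta,\qquad Z=\EE[\theta(p)],\qquad Q=\EE[\psi(p)].
\]
The posterior expectation of $\phi(p)$ is $\bar\phi:=Q/Z$. The following assumption is in force until the end of Section \ref{sec:mse}.

\medskip\noindent
{\bf Assumption A1.} ({\em Functionals}) $\cH$ is bounded and linear, and $\phi$ is a continuous polynomial.

\subsection{Finite Element Discretisation}

Fix a simplicial mesh of $D$ and refine it repeatedly by regular refinement \cite{bey95}. All edges are bisected in each step, the children of a simplex include the $d+1$ half-size copies at its corners, and the meshes stay shape-regular. The hierarchy $\cT_0,\cT_1,\dots$ is a tail of this sequence, and its elements have size comparable to $h_\ell=2^{-\ell}h_0$. Taking $h_0$ small means starting later in the sequence.

Let $V_\ell\subset H^1_0(D)$ be the continuous piecewise linear functions on $\cT_\ell$, and let $p_\ell(u)\in V_\ell$ be the Galerkin solution of \eqref{eq:weak}. We write $\cH_\ell(u)=\cH(p_\ell(u))$, and define $\phi_\ell,\Phi_\ell,\theta_\ell,\psi_\ell$ in the same way. Since $|p_\ell|_{H^1(D)}\le C/\min k$, all moments of $\phi_\ell$ and $\cH_\ell$ are bounded uniformly in $\ell$.

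The stiffness matrix on level $\ell$ depends on $k$ only through its averages over the elements of $\cT_\ell$. By Cramer's rule, $\cH_\ell$ and $\phi_\ell$ are rational functions of these averages, with denominators that do not vanish on $U$. Along a line $t\mapsto u+tv$, the averages are entire functions of exponential type. This gives the following property.
\begin{itemize}
\item[(P)] The functions $\cH_\ell$ and $\phi_\ell$ are smooth on $U$ and real analytic along lines. Along each line they are quotients of entire functions of exponential type that are real on $\R$.
\end{itemize}

\subsection{Sampling methods}

\begin{definition}
Let $n\ge3$ and $L\ge0$. Let $w=(w_{i\ell})$, $1\le i\le n$, $0\le\ell\le L$, be a real matrix without zero rows whose entries sum to one. Put $z_i=\sum_\ell w_{i\ell}\theta_\ell$ and $q_i=\sum_\ell w_{i\ell}\psi_\ell$. For independent prior samples $\bu=(u_1,\dots,u_n)$, the {\em linear ratio estimator} with weights $w$ is
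\[
\hR=\hQ/\hZ,\qquad \hQ(\bu)=\sum_{i=1}^n q_i(u_i),\qquad \hZ(\bu)=\sum_{i=1}^n z_i(u_i).
\]
Its {\em cost} is the sum of $h_\ell^{-\gamma}$ over all pairs $(i,\ell)$ with $w_{i\ell}\ne0$, where $\gamma>0$ is fixed.
\end{definition}

The value given to $\hR$ on $\{\hZ=0\}$ plays no role below. The MC estimator has $z_i=\theta_L/n$. The MLMC estimator has $z_i=\theta_0/N_0$ for $i\le N_0$, followed by $N_\ell\ge1$ rows with $z_i=(\theta_\ell-\theta_{\ell-1})/N_\ell$ for each $1\le\ell\le L$. {\em For MLMC we always assume $L\ge1$ and $N_0\ge3$.} The class also contains the ratios built from multifidelity Monte Carlo \cite{pwg16}, approximate control variates \cite{ggej20}, multilevel best linear unbiased estimators \cite{su20} and Richardson extrapolation, when the coefficients are fixed in advance and shared by $\hQ$ and $\hZ$.

\section{Zeros of the Denominator}\label{sec:zeros}

We start with the classical mechanism behind \eqref{eq:tail}, in a form that allows $J=\infty$.

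\begin{lemma}\label{lem:tail}
Let $G:U^n\to\R$ be continuous. Suppose that $\hZ=0$, $\mathrm d\hZ\ne0$ and $G\ne0$ at some point of $U^n$. Then $\liminf_{t\to\infty}t\,\PP(\hZ\neq0,\ |G/\hZ|>t)>0$.
\end{lemma}
\begin{proof}
The $\beta_j$ span a dense subspace of $X_0$. Hence, at the given point, $\hZ$ has a non-zero derivative with respect to some coefficient $\xi$ of some sample. Write $\bu=\bu'+\xi\be$, where $\be\in X_0^n$ is the corresponding direction and $\bu'$ is independent of $\xi$.

By continuity, there are $\delta,c,M>0$ and an open neighbourhood $O$ of the point with the following properties for each $\bu\in O$. The segment $\{\bu+s\be:|s|\le2\delta\}$ lies in $U^n$. On it, $|G|\ge c$ and $0<|\partial_{\be}\hZ|\le M$, and $\hZ$ vanishes for some $|s|\le\delta$. After shrinking $\delta$ and $O$ if necessary, there is a compact interval $I$ such that $\PP(\bu\in O,\ \xi\in I)>0$ and the density of $\xi$ is at least $\rho>0$ on $I+[-2\delta,2\delta]$.

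The event that $\bu'+I\be$ meets $O$ thus has probability $\pi_0>0$. Given such a $\bu'$, there is a zero $\xi_0\in I+[-\delta,\delta]$ of $\hZ$ such that $|G/\hZ|\ge c/(M|\xi-\xi_0|)$ for $0<|\xi-\xi_0|\le\delta$. For $t\ge c/(M\delta)$, the probability in the lemma is therefore at least $2\pi_0\rho c/(Mt)$.
\end{proof}

The numerator and denominator use the same samples, so they might vanish together. We exclude this by using their additive structure. The argument is a local version of the solution of Pexider's functional equation.

\begin{lemma}\label{lem:rigid}
Suppose that $\hZ$ takes both signs on $U^n$, that $z_1,z_2,z_3$ are non-constant, and that $q_1-\lambda z_1$ is non-constant for every $\lambda\in\R$. Then $\hZ=0$, $\mathrm d\hZ\ne0$ and $\hQ\ne0$ at some point of $U^n$. In particular, \eqref{eq:tail} holds.
\end{lemma}
\begin{proof}
Let $\hZ(\bu^-)<0<\hZ(\bu^+)$. For each $i$, choose a compact segment in $U$ whose image $I_i$ under $z_i$ contains $z_i(u_i^-)$ and $z_i(u_i^+)$. We can arrange that $I_1,I_2,I_3$ have positive length. Since $0$ is interior to $I_1+\dots+I_n$, there are $a_i\in I_i$ with sum zero such that $a_1,a_2,a_3$ are interior points. By analyticity, $z_2$ and $z_3$ have finitely many critical values on their segments. We move $a_2$ and $a_3$ slightly to avoid these, and compensate in $a_1$. This gives a zero $\bu^\circ$ of $\hZ$ with $\mathrm dz_2(u^\circ_2)\ne0$ and $\mathrm dz_3(u^\circ_3)\ne0$.

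Suppose that $\hQ$ vanishes on the hypersurface $\{\hZ=0\}$ near $\bu^\circ$. At each of these points there is then a Lagrange multiplier $\lambda$ with $\mathrm dq_i(u_i)=\lambda\,\mathrm dz_i(u_i)$ for all $i$. Keep $u_i=u_i^\circ$ for $i\ge3$. The equation for $i=3$ then fixes $\lambda$. By the implicit function theorem, every $u_1$ near $u_1^\circ$ can be completed to a zero of $\hZ$ by some $u_2$ near $u_2^\circ$. So $\mathrm d(q_1-\lambda z_1)=0$ near $u_1^\circ$. By analyticity along lines, $q_1-\lambda z_1$ is constant on the convex set $U$, a contradiction. The last claim follows from Lemma \ref{lem:tail}.
\end{proof}

For the MLMC estimator, the infimum of $\hZ$ over $U^n$ is
\begin{equation}\label{eq:zstar}
z_*=\inf_U\theta_0+\sum_{\ell=1}^L\inf_U(\theta_\ell-\theta_{\ell-1}).
\end{equation}
This number does not depend on the sample sizes, and its sign decides integrability.

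\begin{theorem}\label{thm:sign}
Consider the MLMC ratio estimator for either type of prior, and suppose that $\theta_0$ and $\phi_0$ are non-constant on $U$. If $z_*>0$, then $\hR$ has moments of all orders. If $z_*<0$, then \eqref{eq:tail} holds. Both statements remain true if $\hQ$ is computed from an independent copy of the samples.
\end{theorem}
\begin{proof}
If $z_*>0$, then $|\hR|\le|\hQ|/z_*$. Let $z_*<0$. Since $\EE[\hZ]=\EE[\theta_L]>0$, the denominator takes both signs. To apply Lemma \ref{lem:rigid}, we have to exclude an identity $(\phi_0-\lambda)\theta_0=\tau$ with constants $\lambda$ and $\tau$. As $\phi_0$ is non-constant, we would have $\tau\ne0$ and
\[
\exp(\Phi_0)=(\phi_0-\lambda)/\tau .
\]
Restrict this identity to a line, and extend it to the complex plane by (P). A pole of $\Phi_0$ would be an essential singularity of the meromorphic right-hand side, so $\Phi_0$ is entire. The entire function $\exp(\Phi_0)$ is a quotient of functions of exponential type, and so has order at most one. By Hadamard's theorem, $\Phi_0$ is affine. On the real axis it is a sum of squares, so it is constant. This holds on every line, contradicting the assumption on $\theta_0$.

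Lemma \ref{lem:rigid} now gives \eqref{eq:tail}. It also shows that $\PP(|\hQ|>c)>0$ for some $c>0$, and that Lemma \ref{lem:tail} applies with $G=1$. These two facts give \eqref{eq:tail} for an independent numerator.
\end{proof}

\section{Separation of the Finite Element Levels}\label{sec:sep}

For general weights, we need to isolate one level at a time.

\medskip\noindent
{\bf Assumption A2.} ({\em Separation}) The prior is log-normal and $X_0$ contains the constants. For all $0\le\ell\le L<\infty$ there is a $u\in U$ with
\begin{equation}\label{eq:sep}
0<|\cH_\ell(u)|<|\cH_j(u)|,\qquad\text{for all } j\in\{0,\dots,L\}\setminus\{\ell\}.
\end{equation}

\medskip
This assumption can fail: if $\cH(v)=(f,v)$, then $|\cH_\ell|$ is non-decreasing in $\ell$. We verify it for small $h_0$ under the following conditions, and then in an example with $J=2$.

\medskip\noindent
{\bf Assumption A3.} ({\em Local averages}) The prior is Gaussian with full support, and $f\in C^\infty(\overline D)$ is positive. The components of $\cH$ are $v\mapsto(g_i,v)$, where each $g_i\in L^2(D)$ is non-negative, non-zero and compactly supported in $D$.

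\subsection{Priors with full support}

The idea comes from small-amplitude homogenisation \cite{tartar90}. An oscillation of the coefficient with zero mean on each element of $\cT_{\ell-1}$ is invisible below level $\ell$. From level $\ell$ onwards, it raises an observation if it is placed where the primal and dual gradients point in the same direction, and lowers it where they are opposite. We lower the observations on level $\ell$ and raise them by a larger amount on level $\ell+1$. The first step is to find points of both kinds.

\begin{lemma}\label{lem:hopf}
Under Assumption A3, there is a positive $k_0\in C^\infty(\overline D)$ with the following property. Let $\bc\in[0,\infty)^m\setminus\{0\}$, and let $P,W\in H^1_0(D)$ solve
\[
b_{k_0}(P,v)=(f,v),\qquad b_{k_0}(W,v)=\bc\cdot\cH(v),\qquad\text{for all } v\in H^1_0(D).
\]
Then there are points $x_\pm\in D$ outside the supports of the $g_i$, and unit vectors $e_\pm$, such that
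\[
\nabla P(x_\pm)=A_\pm e_\pm,\qquad \nabla W(x_\pm)=\pm A'_\pm e_\pm,\qquad\text{with } A_\pm,A'_\pm>0 .
\]
Moreover, all components of $\cH(P)$ are positive.
\end{lemma}
\begin{proof}
Let $\Omega$ be the intersection of $D$ with a ball centred on $\partial D$ that misses the supports of the $g_i$. Choose concentric balls $B_\rho\subset B_{2\rho}\subset B_{3\rho}\Subset\Omega$ with centre $x_0$. For $0<\kappa<1$, let $k_0$ be smooth with $\kappa\le k_0\le1$, equal to $\kappa$ on $B_\rho$ and to $1$ outside $B_{2\rho}$. By the strong maximum principle \cite{gt}, $P$ and $W$ are positive in $D$. This gives the last claim.

Comparison with a paraboloid on $B_\rho$ gives $P(x_0)\ge\rho^2\min f/(2d\kappa)$. On the other hand, $b_{k_0}(P,P)\le C/\kappa$. By the Poincar\'e inequality, the $H^1$ norm of $P$ on $D\setminus\overline{B_{2\rho}}$ is at most $C\kappa^{-1/2}$. Interior estimates for $-\Delta P=f$ then give $P\le C\kappa^{-1/2}$ on $\partial B_{3\rho}$. We fix $\kappa$ so small that $P(x_0)>\max_{\partial B_{3\rho}}P$.

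By Sard's theorem, $P|_{B_{3\rho}}$ has a regular value $t$ strictly between these two numbers. Let $\omega$ be the component of $\{P>t\}\cap B_{3\rho}$ that contains $x_0$. Its boundary is smooth, and $\nabla P$ is a non-zero inward normal there.

In $\Omega$, we have $\nabla\cdot(k_0\nabla W)=0$. If $W$ were constant on $\omega$, it would be constant on the connected set $\Omega$ by unique continuation \cite{aronszajn}. The boundary condition would then force $W=0$ on $\Omega$, which is false. So $W$ is non-constant on $\omega$, and attains its minimum and maximum over $\overline\omega$ at points $x_+$ and $x_-$ of $\partial\omega$. Its tangential derivatives vanish at both. By Hopf's boundary point lemma \cite{gt}, $\nabla W$ is a non-zero inward normal at $x_+$ and a non-zero outward normal at $x_-$.
\end{proof}

Next we construct an oscillation that is detected after one refinement.

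\begin{lemma}\label{lem:osc}
Let $B\Subset D$ be a ball, $e$ a unit vector and $\ell\ge1$. If $h_0$ is small enough relative to the radius of $B$, there are $a\in L^\infty(D)$ and $v\in V_\ell$, both supported in $B$, such that $a$ has zero mean on every element of $\cT_{\ell-1}$ and
\[
|a|\le\tfrac12,\qquad|\nabla v|\le1,\qquad (ae,\nabla v)\ge c|B|.
\]
The constant $c>0$ depends only on the sequence of meshes.
\end{lemma}
\begin{proof}
Let $v$ be $c_0h_\ell$ times the sum of the nodal basis functions of $V_\ell$ at those vertices of $\cT_{\ell-1}$ that lie in the concentric ball $\frac12B$. The constant $c_0>0$ is chosen so that $|\nabla v|\le1$. Let $\Pi$ denote averaging over the elements of $\cT_{\ell-1}$, and put $a=\frac14(\partial_ev-\Pi\partial_ev)$. Then $(ae,\nabla v)=\frac14\|\partial_ev-\Pi\partial_ev\|_{L^2}^2$.

Let $\tau\in\cT_{\ell-1}$ lie in $\frac12B$, with vertices $x_0,\dots,x_d$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$. The corner child at $x_i$ has volume $2^{-d}|\tau|$, and on it $\partial_ev$ equals $s_i=2c_0h_\ell\,\partial_e\lambda_i$. We have $\sum_is_i=0$. The identity $e=\sum_i(\partial_e\lambda_i)(x_i-x_0)$ gives $\max_i|s_i|\ge c'>0$. Hence, for any constant $s$,
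\[
\int_\tau(\partial_ev-s)^2\ge2^{-d}|\tau|\sum_i(s_i-s)^2\ge2^{-d}|\tau|\sum_is_i^2\ge2^{-d}c'^2|\tau| .
\]
For small $h_0$, these elements $\tau$ cover $\frac14B$, and the supports of $a$ and $v$ lie in $B$.
\end{proof}

Fix $\bc$ as in Lemma \ref{lem:hopf}, and let $\kappa=\min k_0$. For small $r>0$, consider the disjoint balls $B_+=B(x_+,r)$ and $B_-=B(x_-,r^3)$. For $\ell\ge1$, let $a^\ell_\pm$ be $\kappa$ times the function from Lemma \ref{lem:osc} for $B_\pm$ and $e_\pm$, and put $a_-^0=0$. Write $p_j[a]\in V_j$ for the Galerkin solution with coefficient $k_0+a$, and set
\[
\delta_j[a]=\cH(p_j[a])-\cH(P).
\]

\begin{lemma}\label{lem:pert}
Under Assumption A3, there are $C_1,C_2>0$ with the following property. For every sufficiently small $r$, there is an $h(r)>0$ such that $h_0\le h(r)$ implies
\begin{align}
\bc\cdot\delta_j[a_-^\ell]&\le-C_1|B_-|\quad\text{and}\quad|\delta_j[a_-^\ell]|\le C_2|B_-|, &&\text{for all } j\ge\ell\ge1,\label{eq:down}\\
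\bc\cdot\delta_j[a_-^\ell+a_+^{\ell+1}]&\ge C_1|B_+|, &&\text{for all } j>\ell\ge0.\label{eq:up}
\end{align}
\end{lemma}
\begin{proof}
Let $a$ be any function with $|a|\le\kappa/2$ and zero mean on the elements of $\cT_0$, and let $k=k_0+a$. For $G\in L^2(D)^d$, define $S_jG=\nabla v_G$, where $v_G\in V_j$ solves $b_k(v_G,v)=(G,\nabla v)$ for all $v\in V_j$. Then
\begin{equation}\label{eq:S}
\|S_j\|\le2/\kappa,\qquad (S_jG,G)=b_k(v_G,v_G)\ge\frac{(G,\nabla v)^2}{b_k(v,v)},\quad\text{for } 0\ne v\in V_j .
\end{equation}
Let $P_j,W_j\in V_j$ be the Galerkin approximations of $P,W$ with coefficient $k_0$. Subtracting the equations for $p_j=p_j[a]$ and $P_j$ gives $\nabla(p_j-P_j)=-S_j(a\nabla P_j)$. Therefore
\begin{align*}
\bc\cdot\cH(p_j-P_j)&=b_{k_0}(p_j-P_j,W_j)=-(a\nabla p_j,\nabla W_j)\\
&=-(a\nabla P_j,\nabla W_j)+\big(S_j(a\nabla P_j),a\nabla W_j\big).
\end{align*}
As $h_0\to0$, we have $P_j\to P$ and $W_j\to W$ in $H^1(D)$, uniformly in $j$. Also $|(a\nabla P,\nabla W)|$ is at most $\kappa/2$ times the $L^1$ distance from $\nabla P\cdot\nabla W$ to its elementwise average on $\cT_0$, and this distance tends to zero. So
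\begin{equation}\label{eq:second}
\bc\cdot\delta_j[a]=\big(S_j(a\nabla P),a\nabla W\big)+o(1)\qquad\text{as } h_0\to0,\ \text{uniformly in } j \text{ and } a .
\end{equation}

Take $a=a_-^\ell$ and $j\ge\ell\ge1$. The function $v$ from Lemma \ref{lem:osc} lies in $V_j$, so \eqref{eq:S} gives $(S_j(ae_-),ae_-)\ge c|B_-|$. Since $P$ and $W$ are smooth near $x_-$,
\[
\big(S_j(a\nabla P),a\nabla W\big)=-A_-A_-'\big(S_j(ae_-),ae_-\big)+O(r|B_-|)\le-c'|B_-|
\]
for small $r$. The identity \eqref{eq:second} also holds with $\bc$ replaced by any coordinate vector. The corresponding dual solutions are smooth near $x_-$, so $|\delta_j[a]|\le C|B_-|+o(1)$.

Now take $a=a_-^\ell+a_+^{\ell+1}$ and $j>\ell$, and put $G=a_+^{\ell+1}e_+$. Since $|B_-|^{1/2}\le r|B_+|^{1/2}$, the fields $a\nabla P$ and $a\nabla W$ differ from $A_+G$ and $A_+'G$ by $O(r|B_+|^{1/2})$ in $L^2$. As before, $(S_jG,G)\ge c|B_+|$. Hence the main term in \eqref{eq:second} is at least $c'|B_+|$ for small $r$.

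None of these constants depends on $r$, $j$, $\ell$ or $h_0$. For fixed $r$, we choose $h(r)$ so that Lemma \ref{lem:osc} applies and the $o(1)$ terms are at most $c'|B_-|/2$.
\end{proof}

\begin{proposition}\label{prop:sep}
Suppose that Assumption A3 holds and $k^*=0$. Then Assumption A2 holds for all $h_0\le h_*$, where $h_*>0$ depends only on $D$, $f$, $\cH$ and the sequence of meshes.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:pert} with $\bc=\cH(P)$. Fix $r$ so small that $C_2^2|B_-|\le C_1$ and $C_2|B_-|<|\bc|$. Choose $h_*\le h(r)$ so that $|\cH(P_j)|^2>\max\{0,|\bc|^2-C_1|B_-|\}$ and $|\cH(P_j)|^2<|\bc|^2+C_1|B_+|$ for all $j$. Given $\ell$, take $a=a_-^\ell+a_+^{\ell+1}$. There are three cases.
\begin{itemize}
\item If $j<\ell$ or $j=\ell=0$, then $a$ has zero mean on the elements of $\cT_j$, and so $p_j[a]=P_j$.
\item If $j=\ell\ge1$, then $p_j[a]=p_j[a_-^\ell]$, and \eqref{eq:down} gives $0<|\cH(p_j[a])|^2\le|\bc|^2-C_1|B_-|$.
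\item If $j>\ell$, then \eqref{eq:up} gives $|\cH(p_j[a])|^2\ge|\bc|^2+2C_1|B_+|$.
\end{itemize}
So the coefficient $k_0+a$ satisfies the inequalities \eqref{eq:sep}. These are strict, and involve only finitely many element averages. They therefore persist for a positive $k\in C(\overline D)$ that is close to $k_0+a$ in $L^1(D)$. By full support, $u=\log k$ lies in $U$, and $X_0$ contains the constants.
\end{proof}

\subsection{A prior with two parameters}

The analysis in \cite{sst17} assumes $J<\infty$. The next example shows that one fixed, finite $J$ can be enough to separate all levels.

\begin{proposition}\label{prop:two}
Let $D=(0,1)$ with uniform dyadic meshes, $f=1$, $k(x)=\exp(\xi_1+\xi_2x)$ with $\xi_1,\xi_2$ independent and standard normal, and $\cH(v)=11\int_0^{1/4}v-5\int_{1/4}^{1/2}v$. Then Assumption A2 holds for all sufficiently small $h_0$.
\end{proposition}
\begin{proof}
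Take $k=e^{tx}$. Write $H(t)=\cH(p)$, and write $H_h(t)=\cH(p_h)$ for mesh width $h\le1/4$. At $t=0$ we have $p=x(1-x)/2$ and $\partial_tp=-x/12-x^2/4+x^3/3$. Hence $H(0)=0$ and $H'(0)=1/48$. Moreover, at $t=0$ the function $p_h$ is the nodal interpolant $I_hp$, and $p-I_hp$ has integral $h^3/12$ over each element. So $H(0)-H_h(0)=h^2/8$.

For $|t|\le1$ we have $H(t)-H_h(t)=b_k(p-p_h,W-W_h)$, where $W$ is the dual solution for $\cH$. Since $I_h$ is the Galerkin projection for the coefficient $1$, we have $b_k(p_h-I_hp,v)=((k-1)(p-I_hp)',v')$ for all finite element functions $v$. Thus $|p_h-I_hp|_{H^1}\le C|t|h$. Also, $p$ is Lipschitz in $t$ with values in $H^2(D)$. It follows that $p-p_h$ differs from its value at $t=0$ by $O(|t|h)$ in $H^1(D)$, and the same holds for $W-W_h$. Consequently,
\[
H(t)-H_h(t)=h^2\big(\tfrac18+O(|t|)\big),\qquad\text{uniformly in } h .
\]

Fix $t_0>0$ such that $H(t_0)>0$ and the bracket lies in $(\frac1{12},\frac16)$ for $0\le t\le t_0$. For each such $t$, the numbers $H_{h_j}(t)$, $j\ge0$, are distinct. If $h_0$ is small, then $H_{h_\ell}(0)<0<H_{h_\ell}(t_0)$ for all $\ell$. So $H_{h_\ell}$ has a zero in $(0,t_0)$, at which no other $H_{h_j}$ vanishes. This zero is isolated by analyticity, and \eqref{eq:sep} holds at all other points $t$ close enough to it.
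\end{proof}

\section{Mean Square Error and Computational Complexity}\label{sec:mse}

\subsection{Uniformly elliptic case}

For uniform priors, \cite[Lemma 5.1]{sst17} shows that $z_*>0$ when $h_0$ is small compared with a power of the minimum of the likelihood. This minimum is exponentially small in $\sigma^{-2}$, even when $Z$ is not. In the following example $Z\asymp\sigma$, and yet a restriction of this strength is necessary.

\begin{proposition}\label{prop:unif}
Let $D=(0,1)$ with uniform dyadic meshes and $h_0\le1/4$. Let $f=1$, $k=2+\xi_1$ with $\xi_1$ uniform on $(-1,1)$, $\phi(v)=\cH(v)=12\int_0^1v$ and $y=1/2$. There are $C,\sigma_*>0$ such that, for all $\sigma\le\sigma_*$, every MLMC ratio estimator
\begin{itemize}
\item has moments of all orders if $h_0^2\le\sigma e^{-1/(8\sigma^2)}$, and
\item satisfies \eqref{eq:tail} if $h_0^2\ge C\sigma e^{-1/(8\sigma^2)}$.
\end{itemize}
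In particular, any integrable MLMC ratio estimator costs at least $c\exp(\gamma/(16\sigma^2))$, with $c>0$ independent of $\sigma$.
\end{proposition}
\begin{proof}
We have $\cH_\ell=(1-h_\ell^2)/k$ with $1<k<3$, and so $\inf\theta_0=\exp(-(\frac12-h_0^2)^2/(2\sigma^2))$. As a function of the observation, $\theta$ has Lipschitz constant at most $1/\sigma$. Hence $z_*\ge e^{-1/(8\sigma^2)}-(h_0^2-h_L^2)/\sigma$, which is positive in the first case.

For $\sigma\le1/4$, choose $\xi_1$ with $\cH_0=\frac12+\sigma$. There, $\cH_L-\cH_0\ge h_0^2/4$. On $[\frac12+\sigma,\frac12+2\sigma]$, the likelihood decreases at a rate of order $1/\sigma$. Evaluating all differences in \eqref{eq:zstar} at this point gives
\[
z_*\le\inf\theta_0-c\min\{1,h_0^2/\sigma\}.
\]
If $h_0\le\sigma$, then $\inf\theta_0\le e^{1/2}e^{-1/(8\sigma^2)}$, and $z_*<0$ in the second case for large $C$. If $h_0>\sigma$, then $z_*\le\exp(-(7/16)^2/(2\sigma^2))-c\sigma$, which is negative for small $\sigma$. Theorem \ref{thm:sign} completes the proof.
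\end{proof}

\begin{remark}\label{rem:damp}
({\em Reweighting}) For uniform priors, a change of weights removes the restriction on $h_0$. Suppose that $|\Phi_\ell-\Phi_{\ell-1}|+|\phi_\ell-\phi_{\ell-1}|\le Kh_\ell^{2s}$ on $U$ for some $s>0$, and put $\alpha_\ell=\exp(-K\sum_{j=\ell+1}^Lh_j^{2s})$. Apply MLMC to $\alpha_\ell\theta_\ell$ and $\alpha_\ell\psi_\ell$. Since $\alpha_L=1$, the means of $\hQ$ and $\hZ$ are unchanged, and the level differences are still $O(h_\ell^{2s})$. But now $\alpha_\ell\theta_\ell\ge\alpha_{\ell-1}\theta_{\ell-1}$, so $\hZ\ge\alpha_0\inf\theta_0$, which is bounded below uniformly in $L$. This linear ratio estimator has negative weights and attains the multilevel rate. Theorem \ref{thm:main} shows that it has no log-normal counterpart.
\end{remark}

Gaussian priors with $k^*>0$ are also uniformly elliptic, and their likelihood is bounded away from zero. For them, no smallness condition on $h_0$ suffices in general.

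\begin{proposition}\label{prop:ue}
Suppose that Assumption A3 holds, with any $k^*\ge0$, and let $y\in[0,\infty)^m\setminus\{0\}$. There are $\sigma_*,h_*>0$ such that every MLMC ratio estimator satisfies \eqref{eq:tail}, provided that $\sigma\le\sigma_*$, $h_0\le h_*$ and $\phi_0$ is non-constant.
\end{proposition}
\begin{proof}
Apply \eqref{eq:down} with $\bc=y$, $\ell=1$ and a fixed small $r$. Approximate $k_0+a_-^1$ in $L^1(D)$ by a continuous $k\ge\kappa/2$, and let $H_j$ be the observation for $k$ on level $j$. Since $y\cdot\cH(P)>0$, we obtain for small $h_0$
\[
y\cdot H_0\ge\eta,\qquad y\cdot(H_0-H_L)\ge\eta,\qquad|H_0|\le M,
\]
with $\eta,M>0$ independent of $h_0$ and $L$. Fix $s>0$ with $sM^2\le\eta$ and $\kappa/(2s)>\max k^*$. The coefficient $k/s$ belongs to some $u\in U$, and $\cH_j(u)=sH_j$. Both $|y|^2$ and $|y-sH_L|^2$ exceed $|y-sH_0|^2$ by at least $2s\eta-s^2M^2\ge s\eta$. Letting the coefficient tend to infinity shows that $\inf\theta_0\le\exp(-|y|^2/(2\sigma^2))$. Hence $\theta_0$ is non-constant, and
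\[
z_*\le\inf\theta_0+\theta_L(u)-\theta_0(u)\le\big(2e^{-s\eta/(2\sigma^2)}-1\big)\,\theta_0(u).
\]
This is negative if $\sigma^2<s\eta/(2\ln2)$, and Theorem \ref{thm:sign} applies.
\end{proof}

\subsection{Non-uniformly elliptic case}

We now come to the main result. By Propositions \ref{prop:sep} and \ref{prop:two}, it applies for small $h_0$ to all log-normal problems that satisfy Assumption A3, and to the example with two parameters. The condition on $\phi_\ell$ holds for small $h_0$ whenever $\phi(p)$ is non-constant on $U$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions A1 and A2 hold, and that no $\phi_\ell$ is constant on $U$. Let $y\in\R^m$ and $\sigma>0$ be arbitrary, and let $\hR$ be a linear ratio estimator. If all weights are non-negative, then $\hR$ has moments of all orders. If some weight is negative, then \eqref{eq:tail} holds.
\end{theorem}
\begin{proof}
With non-negative weights, $\hR$ is a convex combination of the finitely many numbers $\phi_\ell(u_i)$, and these have moments of all orders.

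Suppose that some weight is negative. Let $u$ satisfy \eqref{eq:sep} for a level $\ell$. For $s>0$, the field $u^s=u-\log s$ lies in $U$, and $p_j(u^s)=s\,p_j(u)$. So $\theta_j(u^s)=\exp(-|y-s\cH_j(u)|^2/(2\sigma^2))$. By \eqref{eq:sep}, there is a $c>0$ such that, for large $s$,
\begin{equation}\label{eq:dom}
\theta_\ell(u^s)\le e^{-cs^2},\qquad \theta_j(u^s)\le e^{-cs^2}\theta_\ell(u^s),\quad\text{for } j\le L,\ j\ne\ell .
\end{equation}
If $w_{i\ell}\ne0$, then $z_i(u^s)$ has the sign of $w_{i\ell}$ for large $s$, and tends to zero. Thus every $z_i$ is non-constant and takes values arbitrarily close to zero. Since weights of both signs occur, $\hZ$ takes both signs.

By Lemma \ref{lem:rigid}, it remains to exclude an identity
\[
q_1-\lambda z_1=\sum_{j=0}^Lw_{1j}(\phi_j-\lambda)\theta_j=\tau\qquad\text{on } U .
\]
Choose $\ell$ with $w_{1\ell}\ne0$, and let $u$ satisfy \eqref{eq:sep} for this $\ell$. Each $\phi_j(u^s)=\phi(s\,p_j(u))$ is a polynomial in $s$. Letting $s\to\infty$ and using \eqref{eq:dom}, we find $\tau=0$. After division by $\theta_\ell(u^s)$, we then find $\phi_\ell(u^s)\to\lambda$. So this polynomial is constant, and $\phi_\ell(u)=\lambda$. The fields $u$ that satisfy \eqref{eq:sep} form a non-empty open subset of $U$. By (P), $\phi_\ell$ is constant on $U$, a contradiction.
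\end{proof}

\begin{remark}
({\em Truncation}) Let $J=\infty$, and fix weights of which one is negative. The open set $O$ in the proof of Lemma \ref{lem:tail} contains tuples of fields with finite expansions. Hence \eqref{eq:tail} also holds when the prior is truncated at any sufficiently large order, which may depend on the weights.
\end{remark}

\subsection{Computational $\varepsilon$-cost}

By Theorem \ref{thm:main}, only non-negative weights can give a finite mean square error. Such weights cannot cancel a bias of fixed sign. Put
\[
\chi_\ell=(\phi_\ell-\bar\phi)\,\theta_\ell,\qquad\Delta_\ell=\EE[\chi_\ell],
\]
so that $\Delta_\ell/\EE[\theta_\ell]$ is the discretisation error in the posterior expectation on level $\ell$.

\begin{theorem}\label{thm:cost}
Suppose that Assumptions A1 and A2 hold and that $\phi(p)$ is not almost surely constant. Suppose also that the $\Delta_\ell$ have a common sign and satisfy $|\Delta_\ell|\ge c_1h_\ell^\alpha$, for some $c_1,\alpha>0$. If $h_0$ is sufficiently small, there is a $c>0$ such that, for every $\varepsilon>0$, every linear ratio estimator with $\EE[(\hR-\bar\phi)^2]\le\varepsilon^2$ costs at least $c\,\varepsilon^{-2-\gamma/\alpha}$.
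\end{theorem}
\begin{proof}
By dominated convergence, $\phi_\ell\to\phi(p)$ and $\chi_\ell\to(\phi(p)-\bar\phi)\theta(p)$ in mean square. The second limit has mean zero and is not almost surely zero. For small $h_0$, therefore, no $\phi_\ell$ is constant, and $\operatorname{Cov}(\chi_\ell,\chi_j)\ge v_0>0$ for all $\ell$ and $j$.

By Theorem \ref{thm:main}, all weights are non-negative. Then $0<\hZ\le1$, so that $|\hR-\bar\phi|\ge|\hQ-\bar\phi\hZ|$. By independence of the samples,
\[
\varepsilon^2\ge\EE\Big[\Big(\sum_{i,\ell}w_{i\ell}\chi_\ell(u_i)\Big)^2\Big]\ge c_1^2\Big(\sum_{i,\ell}w_{i\ell}h_\ell^\alpha\Big)^2+v_0\sum_{i,\ell}w_{i\ell}^2 .
\]
Let $\mathcal I$ be the set of pairs $(i,\ell)$ with $w_{i\ell}>0$ and $h_\ell^\alpha\le2\varepsilon/c_1$. By the first term and Markov's inequality, $\mathcal I$ carries weight at least $1/2$. By the second term and the Cauchy--Schwarz inequality, $1/4\le|\mathcal I|\,\varepsilon^2/v_0$. Each pair in $\mathcal I$ costs at least $(2\varepsilon/c_1)^{-\gamma/\alpha}$.
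\end{proof}

We verify the condition on the bias for smooth priors. Suppose that $u\in C^{1,\eta}(\overline D)$ almost surely for some $\eta>0$, as for centred Mat\'ern fields with smoothness parameter greater than one. Since $D$ is convex, the finite element estimates of \cite{cst13,tsgu13} give
\begin{equation}\label{eq:fe}
\EE\big[|(g,p-p_\ell)|^r\big]^{1/r}\le C_{g,r}\,h_\ell^2,\qquad\text{for all } g\in L^2(D),\ 1\le r<\infty .
\end{equation}
Let $F(v)=(f,v)$.

\begin{lemma}\label{lem:bias}
Suppose that the prior is log-normal with samples in $C^{1,\eta}(\overline D)$, that $X_0$ contains the constants, that $f\in C^\infty(\overline D)$ is positive, and that $\cH$ is bounded on $L^2(D)$. For every $y$ and $\sigma$, there is a polynomial $\phi$ in $F$ and $\cH$ such that $\phi(p)$ is not almost surely constant and $\Delta_\ell\le-c_1h_\ell^2$, with $c_1>0$, whenever $h_\ell$ is small enough. If $\sigma$ is sufficiently large, one can take $\phi=F$.
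\end{lemma}
\begin{proof}
By Galerkin orthogonality, $\mathcal E_\ell:=F(p)-F(p_\ell)=b_k(p-p_\ell,p-p_\ell)$. By Schauder theory, $p\in C^2(D)$ almost surely, and $p$ is not affine. So some second derivative $\partial_i\partial_jp$ is bounded away from zero on some ball. Each element in this ball contains a cube with side comparable to $h_\ell$, on which $\partial_jp_\ell$ is constant. Summing over these cubes gives $\liminf_\ell h_\ell^{-2}\mathcal E_\ell>0$ almost surely. By Fatou's lemma, there is a $c_2>0$ with
\begin{equation}\label{eq:sat}
\EE[\mathcal E_\ell\,\theta(p)]\ge c_2h_\ell^2,\qquad\text{for small } h_\ell .
\end{equation}

For $M\ge1$ and $x\ge0$, let $T_M(x)=\sum_{i=0}^Mx^i/i!$ and $\rho_M(x)=e^{-x}T_M(x)$. Then $e^{-x}\le\rho_M(x)\le1$, and $|\rho_M'(x)|=e^{-x}x^M/M!\le(2\pi M)^{-1/2}$ by Stirling's formula. Define
\[
\phi=(F-a_M)\,T_M(\Phi),\qquad a_M=\frac{\EE[F(p)\rho_M(\Phi(p))]}{\EE[\rho_M(\Phi(p))]}\in\Big[0,\frac{\EE[F(p)]}{Z}\Big].
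\]
Then $\psi=(F-a_M)\rho_M(\Phi)$ and $Q=0$. Adding a constant to $u$ rescales $F(p)>0$, so $F(p)$ is not almost surely constant. Thus $\phi(p)$ has posterior mean zero and is not almost surely zero, so it is not almost surely constant either. Subtracting $Q=0$ from $\Delta_\ell=\EE[\psi_\ell]$, we obtain
\begin{align*}
\Delta_\ell&=-\EE\big[\mathcal E_\ell\,\rho_M(\Phi(p))\big]+\EE\big[(F(p_\ell)-a_M)\big(\rho_M(\Phi_\ell)-\rho_M(\Phi(p))\big)\big]\\
&\le-c_2h_\ell^2+CM^{-1/2}h_\ell^2 .
\end{align*}
Here we used \eqref{eq:sat}, \eqref{eq:fe} and H\"older's inequality, and $C$ is independent of $M$. It suffices to take $M$ large.

Finally, let $\phi=F$ and $\sigma\ge1$. Since $\theta$ increases with $\sigma$, both \eqref{eq:sat} and the bound $0\le\bar\phi\le\EE[F(p)]/Z\le C$ hold uniformly in $\sigma$. The same splitting gives
\[
\Delta_\ell=-\EE[\mathcal E_\ell\,\theta(p)]+\EE\big[(F(p_\ell)-\bar\phi)(\theta_\ell-\theta(p))\big]\le-c_2h_\ell^2+C\sigma^{-2}h_\ell^2 .\qedhere
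\]
\end{proof}

The value $\bar\phi=0$ in this construction has no special role, since adding a constant to $\phi$ does not change $\hR-\bar\phi$. We can now determine the optimal cost.

\begin{corollary}\label{cor:cost}
Consider either a log-normal prior with samples in $C^{1,\eta}(\overline D)$ under Assumption A3, or the example of Proposition \ref{prop:two}. Let $y$ and $\sigma$ be arbitrary, let $\phi$ be as in Lemma \ref{lem:bias}, and let $h_0$ be sufficiently small. As $\varepsilon\to0$,
\[
\inf\big\{\operatorname{cost}(\hR):\ \hR\text{ is a linear ratio estimator},\ \EE[(\hR-\bar\phi)^2]\le\varepsilon^2\big\}\asymp\varepsilon^{-2-\gamma/2},
\]
and single-level MC attains this order. If $\gamma<4$, then MLMC estimates $Q$ and $Z$ with mean square error $\varepsilon^2$ at cost $O(\varepsilon^{-2})$. The same cost then suffices to estimate $\bar\phi$ by $\hQ/\max\{\hZ,\zeta\}$, for any fixed $\zeta\in(0,Z]$.
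\end{corollary}
\begin{proof}
The lower bound follows from Theorem \ref{thm:cost}, Lemma \ref{lem:bias} and Proposition \ref{prop:sep} or \ref{prop:two}.

The upper bounds are standard, and we include them for completeness. By \eqref{eq:fe}, $\theta_\ell$ and $\psi_\ell$ converge in root mean square at the rate $h_\ell^2$. Consider MC with $n$ samples on a level $L$ with $\EE[\theta_L]\ge3Z/4$. On $\{\hZ\ge Z/2\}$ we have $|\hR-\bar\phi|\le2|\hQ-\bar\phi\hZ|/Z$, which contributes $O(n^{-1}+h_L^4)$ to the mean square error. The complement has probability at most $e^{-nZ^2/8}$ by Hoeffding's inequality. Since $\EE[\hR^4]\le n\,\EE[\phi_L^4]$, it contributes $O(n^{1/2}e^{-nZ^2/16})$. Now take $n\asymp\varepsilon^{-2}$ and $h_L\asymp\varepsilon^{1/2}$.

For MLMC, take $h_L\asymp\varepsilon^{1/2}$ and $N_\ell=\lceil C\varepsilon^{-2}h_\ell^{(4+\gamma)/2}\rceil$, as in \cite{giles08,cgst11}. For $\gamma<4$, this gives mean square errors $O(\varepsilon^2)$ at cost $O(\varepsilon^{-2})$. The cut-off is the device used in \cite{lwyj22}, and it satisfies $|\hQ/\max\{\hZ,\zeta\}-\bar\phi|\le(|\hQ-Q|+|\bar\phi|\,|\hZ-Z|)/\zeta$.
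\end{proof}

\section{The Flow Cell Example}\label{sec:flow}

We finally consider the test problem of \cite[Section 6]{sst17}. It has no source term, so the scaling used in Theorem \ref{thm:main} is not available, and we bound $z_*$ directly.

The domain is $D=(0,1)^2$, with $p=1$ on $\{x_1=0\}$, $p=0$ on $\{x_1=1\}$ and no flow through the other two sides. The coefficient is $k=\exp(u)$, where $u$ consists of the first $J=1400$ Karhunen--Lo\`eve terms of the centred field with covariance $\exp(-\|x-x'\|_1/0.3)$. The meshes are uniform triangulations with grid spacing $h_\ell=2^{-\ell}/8$. The stiffness matrix is assembled by the trapezoidal rule, which we take to mean that $k$ is replaced on each triangle by the mean of its three vertex values. There are $m=9$ observations, with $\sigma^2=0.09$. Each is an average of the pressure over a patch within maximum-norm distance $1/256$ of a point $(i/4,j/4)$, $1\le i,j\le3$. The quantity of interest is the outflow through $\{x_1=1\}$. It is computed as $\phi_\ell=-b_k(p_\ell,v_\ell)$ with the same quadrature, where $v_\ell$ is a finite element function with the Dirichlet values of $x_1$.

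\begin{theorem}\label{thm:flow}
In this example, the MLMC ratio estimator satisfies \eqref{eq:tail} for every $y\in\R^9$, every $L\ge1$ and all sample sizes with $N_0\ge3$. This holds whether $\hQ$ and $\hZ$ use the same samples or independent ones.
\end{theorem}
\begin{proof}
Property (P) holds here too, and it is all that the proof of Theorem \ref{thm:sign} needs from the forward model when $z_*<0$. Testing the discrete equation with $v_0-(1-p_0)$ gives $\phi_0=b_k(p_0,p_0)\ge\min k$. The first Karhunen--Lo\`eve mode is positive on $\overline D$, so $\phi_0$ is unbounded and hence non-constant. It remains to show that $\theta_0$ is non-constant and $z_*<0$.

For $j=1,\dots,8$, let $r_j$ be the ramp that equals $1$ for $x_1\le(j-1)/8$, equals $0$ for $x_1\ge j/8$, and is linear on the strip $\Sigma_j$ in between. The mean of the eight ramps is $\bar r=1-x_1$. Each component of $\cH(r_j)$ is within $1/32$ of $0$ or $1$, and each component of $\cH(\bar r)$ is within $1/256$ of $[\frac14,\frac34]$. So corresponding components differ by more than $1/5$, and
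\[
\frac18\sum_{j=1}^8|y-\cH(r_j)|^2-|y-\cH(\bar r)|^2=\frac18\sum_{j=1}^8|\cH(r_j)-\cH(\bar r)|^2>\frac9{25}=4\sigma^2 .
\]
We can therefore fix $j$ with $\theta(r_j)<e^{-2}\theta(\bar r)$.

Suppose that, on some level, the element coefficients equal $1$ in $\Sigma_j$ and tend to infinity elsewhere. The discrete solution minimises the energy, so its energy is at most that of $r_j$. Every limit point therefore has zero gradient outside $\Sigma_j$, and agrees with $r_j$ there. In $\Sigma_j$, the ramp is the unique minimiser of the Dirichlet energy with its values on the two long sides. Hence the discrete solution converges to $r_j$.

By Appendix \ref{sec:app}, $U$ contains the fields $u=t\,v(x_1)e_1(x_2)$, where $e_1>0$ on $[0,1]$ and the values of $v$ at $0,\frac1{16},\dots,1$ can be prescribed freely. We let $t\to\infty$ for two choices of $v$. Note that each triangle has vertices on both vertical sides of its column of squares.
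\begin{itemize}
\item Let $v=0$ at $(j-1)/8$ and $j/8$, and $v=1$ at the other multiples of $1/8$. Then $p_0\to r_j$, so $\inf\theta_0\le\theta(r_j)$.
\item Let $v=0$ at all multiples of $1/8$ and at $(2j-1)/16$, and $v=1$ at the other odd multiples of $1/16$. Then $p_0=\bar r$ for all $t$, while $p_1\to r_j$. So $\inf(\theta_1-\theta_0)\le\theta(r_j)-\theta(\bar r)$.
\end{itemize}
In particular, $\theta_0$ is non-constant. At $u=0$ all levels give the solution $\bar r$, so the remaining terms in \eqref{eq:zstar} are at most zero. Hence $z_*\le2\theta(r_j)-\theta(\bar r)<(2e^{-2}-1)\theta(\bar r)<0$.
\end{proof}

This is consistent with the convergence observed in \cite{sst17}. If $\hQ$ and $\hZ$ have mean square errors at most $\varepsilon^2$, then Chebyshev's inequality gives $\PP(|\hR-\bar\phi|>K\varepsilon)\le C(K^{-2}+\varepsilon^2)$. A moderate number of runs will therefore usually show the multilevel rate, although the mean square error that they are meant to estimate is infinite.

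\section{Conclusions and further work}\label{sec:conc}

Under uniform priors, a linear ratio estimator can match the multilevel complexity of prior expectations. We have shown that this fails for log-normal priors under Assumption A2, which covers fully supported priors with a positive source and local observations on fine enough meshes. A single negative weight then makes the ratio non-integrable. When the bias has a fixed sign and order, the remaining estimators are no better in order than single-level Monte Carlo. To obtain a multilevel mean square error bound in this setting, one has to leave the class, for example by the cut-off of \cite{lwyj22}.

Our proofs use the independence of the samples and do not cover multilevel quasi-Monte Carlo, where equidistribution might keep the denominator positive. It would also be useful to verify the bias condition of Theorem \ref{thm:cost} for rough fields, such as those with exponential covariance. Theorem \ref{thm:main} already applies to these fields, but we have determined the exact cost exponent only for smooth ones.

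\appendix

\section{Interpolation by Karhunen--Lo\`eve modes}\label{sec:app}

Let $\lambda=0.3$. The kernel $\exp(-|s-s'|/\lambda)$ on $[0,1]$ has the eigenvalues $\nu_a=2\lambda/(1+\lambda^2\omega_a^2)$, $a\ge1$, where $(a-1)\pi<\omega_a<a\pi$. Up to normalisation, the eigenfunctions are $e_a(s)=\cos(\omega_a(s-\frac12))$ for odd $a$ and $e_a(s)=\sin(\omega_a(s-\frac12))$ for even $a$ \cite{ghanem_spanos}. In particular, $e_1>0$ on $[0,1]$. The modes in Section \ref{sec:flow} are the products $e_a(x_1)e_b(x_2)$, ordered by decreasing $\nu_a\nu_b$.

If $\nu_a\nu_b\ge\nu_{17}\nu_1$, then
\[
1+\lambda^2\pi^2(\max\{a,b\}-1)^2\le(1+289\lambda^2\pi^2)(1+\lambda^2\pi^2)<490,
\]
and so $a,b\le24$. There are at most $576<1400$ such pairs. Hence $U$ contains $v(x_1)e_1(x_2)$ for every $v$ in the span of $e_1,\dots,e_{17}$.

It remains to show that this span interpolates arbitrary values at the points $s=\frac12+i/16$, $|i|\le8$. Put $\vartheta_a=\omega_a/16$, and split the values into parts that are even and odd in $i$. We need the two matrices
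\[
\big(\cos i\vartheta_a\big)_{i=0,\dots,8;\ a=1,3,\dots,17}\qquad\text{and}\qquad\big(\sin i\vartheta_a\big)_{i=1,\dots,8;\ a=2,4,\dots,16}
\]
to be invertible. The functions $\cos i\vartheta$ and $\sin i\vartheta/\sin\vartheta$ are polynomials in $\cos\vartheta$ of exact degrees $i$ and $i-1$. So both matrices reduce to Vandermonde matrices in the numbers $\cos\vartheta_a$. For $a\le16$, the angles $\vartheta_a\in((a-1)\pi/16,a\pi/16)$ are distinct and lie in $(0,\pi)$. Finally, $\cos\vartheta_{17}=\cos(2\pi-\vartheta_{17})$, and $2\pi-\vartheta_{17}$ lies in $(15\pi/16,\pi)$, which contains no $\vartheta_a$ with $a$ odd. The nodes of each Vandermonde matrix are therefore distinct.

\end{document}
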